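\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\val}{val}

\title{Robust Sparse PCA: Signal Strength, Running Time and Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

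\begin{document}
\maketitle

\begin{abstract}
We consider sparse PCA in the spiked Wishart model, with $n\ge\log d$ samples, dimension $d$, sparsity $k$ and signal strength $\beta$, when an adversary may slightly perturb every entry of the data. In FOCS 2020, d'Orsi, Kothari, Novikov and Steurer solved this problem in time $d^{O(t)}$ for $\beta\gtrsim\frac kn\,t\,(d/k)^{1/t}$, provided that $d\gtrsim (tn)^t\log^{t+1}n$.

We remove this restriction on the dimension and obtain a trade-off with the running time. For $2\le t\le\ell\lesssim n$ and $k^2\ge d\ell\log^t n$, our algorithm runs in time $d^{O(1)}n^{O(\ell)}$ and succeeds for
\[
\beta\gtrsim \frac kn\cdot t\cdot\left[\Big(\frac dk\Big)^{1/t}+\sqrt{\frac n\ell}\,\Big(\frac{d\ell}{k^2}\Big)^{1/(2t)}\right],
\]
where the hidden constant is absolute. Already in polynomial time, this lowers the best known requirement on $\beta$ by polynomial factors in some regimes.

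We also prove a matching lower bound. If $\beta$ is above the statistical threshold and a constant factor below the minimum of this expression over $1\le t\le\ell$, then polynomials of degree $\ell$ cannot detect the signal.
\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Sparse principal component analysis (sparse PCA)} asks for a direction with few nonzero coordinates along which a data set has large variance. Many of its efficient algorithms stop working when the data are slightly perturbed. This paper is about how much signal an algorithm needs in order to withstand such perturbations.

\paragraph{Spiked covariance model.}
In the standard model the $n$ samples are the rows of $\sqrt\beta\,u_0v_0^\top+W$. Here $v_0\in\R^d$ is a $k$-sparse unit vector, and $u_0\in\R^n$ and $W\in\R^{n\times d}$ are standard Gaussian. For $\beta\ge1$, recovery is statistically possible once $\beta\gtrsim\frac kn\log\frac{ed}k$. Thresholding the top singular vector works for $\beta\gtrsim\sqrt{d/n}+\frac kn\log d$. Limited exhaustive search works in time $d^{O(\ell)}$ for $\beta\gtrsim k\sqrt{\log d/(n\ell)}$ \cite{DKWB24}.

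\paragraph{Adversarial perturbations and certificates.}
The perturbed model was introduced by d'Orsi, Kothari, Novikov and Steurer \cite{dKNS20}. They showed that thresholding algorithms fail in it, whereas algorithms that certify upper bounds on the sparse eigenvalues of $W^\top W$ keep working. For $k^2\le d\ell$ their algorithms of running time $d^{O(\ell)}$ match the unperturbed guarantees up to logarithms. Novikov \cite{Nov23} later sharpened the logarithmic factor.

For larger $k$, resilience has a cost. The main theorem of \cite{dKNS20} (Theorem 1.2 there) recovers $v_0$ in time $d^{O(t)}$ if
\begin{equation}\label{eq:old}
\beta\gtrsim\frac kn\cdot t\cdot\Big(\frac dk\Big)^{1/t}
\qquad\text{and}\qquad d\gtrsim (tn)^t\log^{t+1}n .
\end{equation}
The accompanying lower bound assumes $d\le n^{0.99t-1}$ and applies to multilinear polynomials of degree at most $n^{0.001}$.

\paragraph{Certificates in lower dimension.}
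Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT25} went below $d\approx n^2$. In time $(nd)^{O(1/\eps)}$ they certify a bound of roughly $\sqrt{kd}+n^\eps\sqrt{kn}\,d^{1/4}$ on the $k$-sparse eigenvalue, and they apply it to sparse PCA. This extends the case $t=2$ of \eqref{eq:old}, and the bound never drops below $\sqrt{kd}$. Guruswami, Hsieh and Raghavendra \cite{GHR24} used subexponential time to certify that a random subspace is well spread, which corresponds to $k=\Omega(d)$. These results leave the following question open.
\begin{quote}\itshape
For given $n,d,k$ and a given running time, how strong must the signal be for resilient recovery?
\end{quote}

\subsection{Results}

We use the model of \cite{dKNS20}. Throughout, $c_0>0$ is a small absolute constant and $C$ is a large one.

\begin{problem}[Robust sparse PCA]\label{prob}
We are given $k$ and a matrix $Y=\sqrt\beta\,u_0v_0^\top+W+E$, where
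\begin{itemize}
\item $v_0\in\R^d$ is a unit vector with at most $k$ nonzero entries, and $n/4\le\|u_0\|^2\le4n$;
\item $W\sim N(0,1)^{n\times d}$ is independent of $(u_0,v_0)$;
\item $E$ may depend on everything else and satisfies $\|E\|_\infty\le c_0\sqrt{\beta/k}\cdot\min\{1,\sqrt\beta\}$.
\end{itemize}
The task is to find a unit vector $\hat v$ with $1-\ip{\hat v,v_0}^2\le0.01$.
\end{problem}

Our upper and lower bounds are both expressed through the quantities
\[
\Gamma_t(\ell)=\sqrt{\frac n\ell}\Big(\frac{d\ell}{k^2}\Big)^{1/(2t)},\qquad
\Lambda_t(\ell)=t\Big(\frac dk\Big)^{1/t}+t\,\Gamma_t(\ell),\qquad
\beta^*(\ell)=\frac kn\min_{1\le t\le\ell}\Lambda_t(\ell).
\]
Note that $\frac kn\Lambda_1(\ell)=d/n+\sqrt{d/n}$, and that $\Gamma_t(\ell)$ is nondecreasing in $t$ when $k^2\ge d\ell$.

\begin{table}[ht]\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}\hline
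\emph{Algorithm}&\emph{Succeeds if $\beta n/k$ exceeds}&\emph{Time}\\\hline
Basic SDP \cite{dKNS20}&$(d+\sqrt{dn})/k$&$(nd)^{O(1)}$\\\hline
Limited exhaustive search \cite{dKNS20}&$\sqrt{(n/\ell)\log d}$&$n^{O(1)}d^{O(\ell)}$\\\hline
Moment certificate \cite{dKNS20}&$t(d/k)^{1/t}$, for $d\gtrsim(tn)^t\log^{t+1}n$&$d^{O(t)}$\\\hline
Certificate of \cite{DHPT25}&$(d/k)^{1/2}+n^{1/2+\eps}(d/k^2)^{1/4}$&$(nd)^{O(1/\eps)}$\\\hline
Theorem \ref{thm:main}&$t(d/k)^{1/t}+t\sqrt{n/\ell}\,(d\ell/k^2)^{1/(2t)}$&$d^{O(1)}n^{O(\ell)}$\\\hline
\end{tabular}
\caption{Guarantees of certifying algorithms for $k^2\ge d\ell$. Some side conditions are omitted.}
\end{table}

\paragraph{Resilient algorithms.}
Our main result is the following.

\begin{theorem}[Resilient recovery]\label{thm:main}
Let $2\le t\le\ell\le n/C$ be integers, and let $n\ge\log d$ and $k^2\ge d\ell$. Suppose that at least one of the conditions
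\[
\textup{(a)}\quad d\ge (n/\ell)^{t-1}\,\ell\log n,\qquad\qquad \textup{(b)}\quad k^2\ge d\ell\log^tn
\]
holds, and that
\[
\beta\ge C\cdot\frac kn\cdot\Lambda_t(\ell).
\]
Then an algorithm with running time $d^{O(1)}n^{O(\ell)}$ solves Problem \ref{prob} with probability at least $0.99$. If neither \textup{(a)} nor \textup{(b)} holds, the same is true for $\beta\ge C\sqrt{\log n}\cdot\frac kn\Lambda_t(\ell)$.
\end{theorem}

The theorem improves on \eqref{eq:old} in three ways.

\emph{Weaker signals in polynomial time.} Fix $t=\ell\ge3$, and take $d=n^{t-1/2}$ and $k=n^{t/2}$. Each earlier entry of the table requires at least $\beta\gtrsim kn^{-1/2}$, even if $Y$ is first padded with Gaussian columns. Theorem \ref{thm:main} requires $\beta\gtrsim kn^{-1/2-1/(4t)}$.

\emph{A trade-off with the running time.} The first term of $\Lambda_t(\ell)$ dominates exactly when $d\ge n^t/\ell^{t-1}$. So the signal strength in \eqref{eq:old} can be reached with a dimension that is smaller by a factor $\ell^{t-1}$.

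\emph{An exponent independent of $t$.} For $d\ge n^t$ and $k^2\ge dt$, the choice $\ell=t$ gives the signal strength in \eqref{eq:old} in time $d^{O(1)}$ instead of $d^{O(t)}$. This includes $t=\lceil\log(ed/k)\rceil$, where the guarantee is statistically optimal. (For $k^2<dt$, condition \eqref{eq:old} implies $\beta\gtrsim k\sqrt{\log d/n}$, and then the basic SDP already succeeds \cite[Theorem 1.4]{dKNS20}.)

\paragraph{Lower bounds.}
Let $\nu=N(0,1)^{n\times d}$. For a distribution $\mu$ on matrices, let $\chi^2_{\le D}(\mu\|\nu)$ be the supremum of $(\E_\mu p-\E_\nu p)^2/\operatorname{Var}_\nu p$ over all nonconstant polynomials $p$ of degree at most $D$.

\begin{theorem}[Lower bound for polynomials]\label{thm:lower}
Let $1\le D\le n/8$, $k^2\ge dD$ and $0<\eps\le10^{-5}$. Suppose that
\[
4\cdot\frac kn\log\frac{ed}k\le\beta\le\eps\,\beta^*(D).
\]
Then there is a distribution $\mu$ of matrices $Y=\sqrt\beta\,u_0v_0^\top+W+E$ such that
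\begin{itemize}
\item $W\sim\nu$ is independent of $(u_0,v_0)$;
\item with probability at least $1-2e^{-k/16}$, $v_0$ is a $k$-sparse unit vector and $n/4\le\|u_0\|^2\le n$;
\item $\|E\|_\infty\le1/\sqrt n$, and $E=0$ if $\beta\le1$;
\item $\chi^2_{\le D}(\mu\|\nu)\lesssim\eps$.
\end{itemize}
\end{theorem}

This perturbation is allowed in Problem \ref{prob} as soon as $\beta n/k\ge c_0^{-2}$. The lower restriction on $\beta$ is of the order of the statistical threshold \cite[Appendix E]{dKNS20}.

The two theorems match at $D=\ell$. Together with the basic SDP for $t=1$, Theorem \ref{thm:main} gives recovery at $\beta\gtrsim\beta^*(\ell)$ whenever a minimizing $t$ equals $1$ or satisfies (a) or (b). The loss is at most $\sqrt{\log n}$ in the remaining cases with $k^2\ge d\ell$. For instance, suppose $d\le n^{O(1)}$, $\ell\le n^{1-\Omega(1)}$ and $k^2\ge d\ell\,n^{\Omega(1)}$. Then a bounded $t$ attains the minimum up to a factor $2$, condition (b) holds for large $n$, and the bounds agree up to a constant.

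Theorem \ref{thm:lower} is unconditional as a statement about polynomials. For general algorithms it is only evidence, and such evidence can fail \cite{JV26}.

\paragraph{Certificates.}
We say that an algorithm \emph{certifies} a bound $B$ on a function of a matrix if it outputs a valid upper bound on every input, and its output is at most $B$ with probability $0.99$ for $W\sim\nu$. The \emph{distortion} of a subspace of $\R^d$ is the maximum of $\sqrt d\,\|x\|/\|x\|_1$ over its nonzero vectors.

\begin{corollary}\label{cor:cert}
Let $2\le t\le\ell\le n$ and $n\ge\max\{C,\log d\}$, and assume \textup{(a)}. In time $d^{O(1)}n^{O(\ell)}$ one can certify
\begin{enumerate}
\item the bound $C^tn+Ck\Lambda_t(\ell)$ on the maximum of $\|Wv\|^2$ over $k$-sparse unit vectors $v$;
\item for $t=2$, the bound $C+C(n^2/(d\ell))^{1/4}$ on the distortion of the row space of $W$.
\end{enumerate}
\end{corollary}

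The second item is a trade-off among dimension, distortion and running time of the kind asked for in \cite[Section 1.2.2]{DHPT25}. Its two ends are the settings of \cite{DHPT25} and \cite{GHR24}.

\subsection*{Outline and Notation}
Section \ref{sec:tech} explains the ideas and Section \ref{sec:prelim} lists standard facts. Section \ref{sec:cert} constructs the certificate. Section \ref{sec:alg} proves Theorem \ref{thm:main} and Corollary \ref{cor:cert}, and Section \ref{sec:lower} proves Theorem \ref{thm:lower}. The appendices contain the moment matching construction and the main random matrix estimate.

We write $y_j,w_j\in\R^n$ for the \emph{columns} of $Y$ and $W$, and $Y_S$ for the submatrix formed by the columns in $S$. The largest absolute entry of $Y$ is $\|Y\|_\infty$ and its largest column norm is $\|Y\|_{1\to2}$. Unmarked norms are Euclidean or spectral. Logarithms are natural. The notation $\lesssim$ hides absolute constants only.

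\section{Techniques}\label{sec:tech}

This section is informal, and the proofs do not rely on it.

\subsection{Resilience from the energy of large coordinates}
For $x\in\R^d$ let $\tail_\tau(x)=\sum_jx_j^2\,\one\{|x_j|\ge\tau\}$. Take $\tau^2$ to be a small multiple of $\beta n/k$. Then the direction $u=u_0/\|u_0\|$ has $\tail_\tau(Y^\top u)\approx\beta n$, and the adversary moves each coordinate of $Y^\top u$ by at most $\tau/2$. It is therefore enough to certify that $\tail_\tau(W^\top u)$ is much smaller than $\beta n$ for every unit $u$, by an argument that tolerates such shifts.

Write $x=W^\top u$ and $s=t-1$. In this language, \cite{dKNS20} use $\tail_\tau(x)\le\tau^{-2s}\sum_jx_j^{2t}$. At $u=w_1/\|w_1\|$ the first column alone contributes about $n^t$ to the last sum, which is why they need $d\ge n^t$. The same column contributes only about $n$ to the tail.

\subsection{Separating the contribution of single columns}
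We apply Cauchy--Schwarz in the way Ge and Ma \cite{GM15} do for tensor decomposition. For any weights $\alpha_j$,
\[
\Big(\sum_j\alpha_jx_j^t\Big)^2\le\Big\|\sum_j\alpha_jx_j^sw_j\Big\|^2
=\sum_j\alpha_j^2x_j^{2s}\|w_j\|^2+\sum_{i\ne j}\alpha_i\alpha_jx_i^sx_j^s\ip{w_i,w_j}.
\]
Let $V=\tail_\tau(x)$ and choose $\alpha_j=x_j^{1-s}\one\{|x_j|\ge\tau\}$. The left side is $V^2$ and the first sum on the right is about $nV$. If the second sum is at most $R\|\alpha\|^2\le R\tau^{-2s}V$, then $V\lesssim n+R\tau^{-2s}$. We want to reach $R\approx d+\sqrt{dn^t/\ell^{t-1}}$. Since the weights are not polynomials in $u$, our relaxation has Boolean variables that record the sign and dyadic size of each coordinate.

\subsection{Higher-level certificates without logarithmic losses}
To gain from the running time we work on symmetric tensors of order about $\ell$, as in the hierarchies for tensor PCA \cite{WEM19,Has20}. Sharp bounds for such lifts were obtained in \cite{KX26}, and the polynomial of Ge and Ma was recently lifted in \cite{JMX26}. Our matrix and its analysis are different.

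We replace $x_j^s$ by a truncated operator $A_j$ that removes $s$ tensor factors. The off-diagonal sum then becomes a quadratic form of the matrix with blocks $\ip{w_i,w_j}A_j^\top A_i$. The blocks $\ip{w_i,w_j}A_i^\top A_j$ would give the same polynomial, but our norm estimate depends on the first ordering.

Gaussian cloning (see e.g.\ \cite{BBH18}) makes the inner products independent of the operators. We then compare trace moments with those of a small Wishart matrix, in the manner of Bandeira and van Handel \cite{BvH16}. The operator products in this comparison are bounded by an iterated Cauchy--Schwarz argument of the kind used in \cite{HT99,Buc01}. As a result the logarithm of the dimension enters as an additive term, and no logarithmic factor is lost.

\subsection{Lower bounds}
As in \cite{dKNS20,DKS17}, the adversary makes the low moments of the hidden direction Gaussian. This produces an instance of non-Gaussian component analysis. Its low-degree divergence is given by a formula of Mao and Wein \cite[Lemma 6.4]{MW21}, and related lower bounds appear in \cite{DH22,DHPT25}. Our contribution here is an adversary that stays within the entrywise budget and has the right dependence on $t$ and $D$.

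\section{Preliminaries}\label{sec:prelim}

\subsection{Hermite polynomials and tensors}
Let $\zeta\sim N(0,1)$ and $z\sim N(0,\Id_n)$. For integers $s\ge1$, the AM--GM inequality gives
\begin{equation}\label{eq:mom}
\E\|z\|^{2s}=n(n+2)\cdots(n+2s-2)\le(n+s-1)^s,\qquad \E\zeta^{2s}\le s^s.
\end{equation}
The Hermite polynomial $\He_s(x)=\E(x+\mathrm i\zeta)^s$ is monic, and its zeros are real and lie in $[-2\sqrt s,2\sqrt s]$ \cite{Sze75}. The first description, with \eqref{eq:mom} and Minkowski's inequality, and the location of the zeros give
\begin{equation}\label{eq:herm}
|\He_s(x)|\le(x^2+s)^{s/2}\ \text{ for all }x,\qquad \He_s(x)\ge(x/2)^s\ \text{ for }x\ge4\sqrt s.
\end{equation}
We also use $\E\He_s(\zeta+\lambda)=\lambda^s$ and, for unit vectors $u,u'$,
\begin{equation}\label{eq:orth}
\E\He_r(\ip{z,u})\He_s(\ip{z,u'})=\one\{r=s\}\,s!\,\ip{u,u'}^s.
\end{equation}
Let $\mathcal S_m\subseteq(\R^n)^{\otimes m}$ be the space of symmetric tensors. The Hermite tensor $H_s(w)=\E(w+\mathrm iz)^{\otimes s}\in\mathcal S_s$ satisfies $\ip{H_s(w),u^{\otimes s}}=\He_s(\ip{w,u})$ for unit $u$. The tensors $u^{\otimes s}$ span $\mathcal S_s$, so \eqref{eq:orth} gives
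\begin{equation}\label{eq:iso}
\E\ip{H_s(z),\psi}^2=s!\,\|\psi\|^2\qquad\text{for }\psi\in\mathcal S_s.
\end{equation}

\subsection{Random matrices}

\begin{fact}[{\cite[Theorem II.13]{DS01}, \cite[Theorem 4.6.1]{Ver18}}]\label{fact:gauss}
Let $G\sim N(0,1)^{n\times m}$ and $y\ge0$. Then $\|G\|\le\sqrt n+\sqrt m+y$ with probability at least $1-e^{-y^2/2}$. Also $\|G^\top G-n\Id\|\lesssim\sqrt n(\sqrt m+y)+(\sqrt m+y)^2$ with probability at least $1-2e^{-y^2}$.
\end{fact}

\begin{fact}[{\cite[Theorem 5.1.1]{Tro15}}]\label{fact:chernoff}
Independent $N\times N$ matrices with $0\preceq X_j\preceq\Id$ satisfy $\E\|\sum_jX_j\|\le2\|\sum_j\E X_j\|+\log N$.
\end{fact}

\subsection{Sum-of-squares proofs in one variable}

\begin{fact}[{Markov--Luk\'acs, \cite[Theorem 1.21.1]{Sze75}}]\label{fact:lukacs}
Let $a<a'$. A polynomial in $X$ of degree at most $2m$ that is nonnegative on $[a,a']$ is a sum of terms $q^2$, $(X-a)q^2$ and $(a'-X)q^2$ with $\deg q\le m$.
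\end{fact}
The classical statement also has a term $(X-a)(a'-X)q^2$ with $\deg q<m$. Multiplying it by $1=\frac{(X-a)+(a'-X)}{a'-a}$ brings it to the form above.

\section{Stronger Certified Upper Bounds}\label{sec:cert}

Given $Y\in\R^{n\times d}$ and $\tau>0$, let $\mathcal C$ be the set of numbers $\pm2^i\tau$ with $i\ge0$ an integer and $2^i\tau\le\|Y\|_{1\to2}$. We use variables $u\in\R^n$ and $b_{jc}$ for $j\in[d]$ and $c\in\mathcal C$, and write $\xi_j=\ip{y_j,u}$. The constraints are
\[
\mathcal A_{Y,\tau}:\quad\left\{
\begin{gathered}
\|u\|^2=1,\qquad b_{jc}^2=b_{jc},\qquad b_{jc}b_{jc'}=0\quad(c\ne c'),\\
b_{jc}\,(\xi_j/c-1)\ge0,\qquad b_{jc}\,(2-\xi_j/c)\ge0
\end{gathered}\right\}.
\]
Let $\mathcal P$ be the space of polynomials of degree at most $2$ in $b$ and at most $4\ell+2$ in $u$. A \emph{level-$\ell$ pseudo-expectation} for $\mathcal A_{Y,\tau}$ is a linear map $\pE:\mathcal P\to\R$ with $\pE1=1$ such that
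\begin{itemize}
\item $\pE q^2\ge0$ whenever $q^2\in\mathcal P$;
\item $\pE fq=0$ for each equality constraint $f=0$ and each $q$ with $fq\in\mathcal P$;
\item $\pE fq^2\ge0$ for each inequality constraint $f\ge0$ and each $q=q(u)$ of degree at most $2\ell$.
\end{itemize}
Let $\val_\tau(Y)$ be the maximum of $\pE\sum_{j,c}b_{jc}\xi_j^2$ over all such maps. This is a semidefinite program of size $(d(1+|\mathcal C|))^{O(1)}n^{O(\ell)}$ with a bounded feasible region. As is customary, we treat its solution as exact.

Any unit $u$, together with $b_{jc}=\one\{1\le\xi_j/c<2\}$, satisfies the constraints. Hence
\begin{equation}\label{eq:relax}
\val_\tau(Y)\ge\max_{\|u\|=1}\tail_\tau(Y^\top u).
\end{equation}
The goal of this section is the next theorem. In it and below,
\[
R=d+\sqrt{dn\,(n/\ell)^{t-1}},\qquad\text{so that}\qquad t\,(R/k)^{1/t}\le\Lambda_t(\ell).
\]

\begin{theorem}\label{thm:cert}
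Let $2\le t\le\ell\le n$, $n\ge\max\{10,\log d\}$ and $\tau\ge48\sqrt t$, and assume \textup{(a)}. With probability at least $0.995$ over $W\sim N(0,1)^{n\times d}$, the following holds for every matrix $Y$ and every level-$\ell$ pseudo-expectation for $\mathcal A_{Y,\tau}$. If $J\subseteq[d]$ and $\|y_j-w_j\|\le\tau/2$ for all $j\in J$, then
\[
\pE\sum_{j\in J}\sum_{c\in\mathcal C}b_{jc}\xi_j^2\le C_1^t\Big(n+\Big(\frac t{\tau^2}\Big)^{t-1}R\Big),
\]
where $C_1$ is an absolute constant.
\end{theorem}

For the rest of the section we keep these assumptions and put
\[
s=t-1,\qquad K=\max\{sn/\ell,\ \tau^2\},\qquad\gamma(x)=\min\{1,|x|/\sqrt K\}^s.
\]
The function $\gamma$ is nondecreasing in $|x|$, and $\gamma(ax)\le a^s\gamma(x)$ for $a\ge1$.

\subsection{Truncated Hermite operators}
Let $T(w):\mathcal S_{\ell+s}\to\mathcal S_\ell$ contract the first $s$ factors of a tensor with $H_s(w)$. Define
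\[
A(w)=\big(K^s\Id+T(w)T(w)^\top\big)^{-1/2}\,T(w).
\]

\begin{lemma}\label{lem:A}
Let $w\in\R^n$, let $u$ be a unit vector, and put $x=\ip{w,u}$.
\begin{enumerate}
\item $\|A(w)\|\le1$, and $\E A(z)^\top A(z)\preceq(s/K)^s\,\Id$ for $z\sim N(0,\Id_n)$.
\item $\|A(w)u^{\otimes(\ell+s)}\|\le\gamma(\sqrt{x^2+s})$.
\item $\ip{u^{\otimes\ell},A(w)u^{\otimes(\ell+s)}}=\He_s(x)\cdot\omega$ for some $\omega\ge\big(x^2+K(4+\|w\|^2/n)\big)^{-s/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition $AA^\top\preceq\Id$ and $A^\top A\preceq K^{-s}T^\top T$. Fixing the last $\ell$ indices of $\psi\in\mathcal S_{\ell+s}$ leaves a tensor in $\mathcal S_s$. So \eqref{eq:iso} gives $\E\|T(z)\psi\|^2=s!\,\|\psi\|^2$, which proves the first item. The second follows from $\|A\|\le1$, the identity $Tu^{\otimes(\ell+s)}=\He_s(x)u^{\otimes\ell}$, and \eqref{eq:herm}.

The equality in the third item holds with $\omega=\ip{u^{\otimes\ell},(K^s\Id+TT^\top)^{-1/2}u^{\otimes\ell}}$. Jensen's inequality for the spectral measure of $TT^\top$ gives
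\[
\omega\ge\big(K^s+\|T^\top u^{\otimes\ell}\|^2\big)^{-1/2}.
\]
The tensor $T^\top u^{\otimes\ell}$ is the symmetrization of $H_s(w)\otimes u^{\otimes\ell}$. Its squared norm is therefore the expected inner product of $H_s(w)\otimes u^{\otimes\ell}$ with a copy whose $\ell+s$ positions are randomly permuted. The two occurrences of $H_s(w)$ share exactly $r$ positions with probability at most $\binom sr(s/\ell)^r$. In that case each has its other $s-r$ positions contracted with $u$. With $\zeta=\ip{z,u}$, the inner product is then
\[
\big\|\E(x+\mathrm i\zeta)^{s-r}(w+\mathrm iz)^{\otimes r}\big\|^2\le\E\,(x^2+\zeta^2)^{s-r}(\|w\|^2+\|z\|^2)^r.
\]
Sum over $r$, and apply Minkowski's inequality and \eqref{eq:mom}:
\begin{align*}
\|T^\top u^{\otimes\ell}\|^2&\le\E\Big(x^2+\zeta^2+\frac s\ell\big(\|w\|^2+\|z\|^2\big)\Big)^s\\
&\le\Big(x^2+s+\frac s\ell\big(\|w\|^2+2n\big)\Big)^s\le\big(x^2+K(3+\|w\|^2/n)\big)^s.
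\end{align*}
Here we used $s\le sn/\ell\le K$. Since $K^s+a^s\le(K+a)^s$ for $a\ge0$, the bound on $\omega$ follows.
\end{proof}

For $z\sim N(0,\Id_n)$ put $g=(w+z)/\sqrt2$ and $h=(w-z)/\sqrt2$. Define
\[
\Phi_w(u)=\E_z\big[g\otimes A(h)u^{\otimes(\ell+s)}\big],\qquad
F_w(u)=\ip{u^{\otimes(\ell+1)},\Phi_w(u)},\qquad Q_w(u)=\|\Phi_w(u)\|^2.
\]
Both $F_w$ and $Q_w$ are polynomials in $u$ of degree at most $4\ell$. The construction commutes with orthogonal maps of $\R^n$. So both polynomials are invariant under the orthogonal maps that fix $w$.

\begin{lemma}\label{lem:FQ}
Let $\|w\|\le3\sqrt n$, let $u$ be a unit vector, and suppose that $x=\ip{w,u}$ satisfies $|x|\ge12\sqrt t$. Then
\[
\sign(x)^tF_w(u)\ge30^{-t}|x|\gamma(x),\qquad Q_w(u)\le4^t\,n\,\gamma(x)^2.
\]
\end{lemma}

\begin{proof}
Since $F_w(-u)=(-1)^tF_w(u)$ and $Q_w$ is even, we may assume $x>0$. Let $\zeta=\ip{z,u}$ and $x'=\ip{h,u}=(x-\zeta)/\sqrt2$. Then $F_w(u)=\E Z$, where
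\[
Z=\frac{x+\zeta}{\sqrt2}\cdot\ip{u^{\otimes\ell},A(h)u^{\otimes(\ell+s)}}.
\]
We always have $x'^2+s\le(x+|\zeta|)^2$. So Lemma \ref{lem:A} gives
\begin{equation}\label{eq:crude}
\|A(h)u^{\otimes(\ell+s)}\|\le\gamma(x)e^{s|\zeta|/x},\qquad |Z|\le x\gamma(x)e^{t|\zeta|/x}.
\end{equation}
Note also that $\E e^{2t|\zeta|/x}\le2e^{2t^2/x^2}\le2e^{t/72}$.

Suppose first that $|\zeta|\le x/2$. Then $(x+\zeta)/\sqrt2$ and $x'$ are both at least $x/3\ge4\sqrt s$. Thus $\He_s(x')\ge(x/6)^s$ and $Z\ge0$. With probability at least $1/2$ we have both $|\zeta|\le x/2$ and $\|z\|\le2\sqrt n$. In that event $\|h\|^2\le12.5n$ and $x'^2\le9x^2/8$, so the factor $\omega$ of Lemma \ref{lem:A} is at least $(5\max\{x,\sqrt K\})^{-s}$. Therefore
\[
\E Z\one\{|\zeta|\le x/2\}\ge\frac12\cdot\frac x3\cdot30^{-s}\gamma(x)=5\cdot30^{-t}x\gamma(x).
\]
On the other hand $\Pr(|\zeta|>x/2)\le2e^{-18t}$. By \eqref{eq:crude} and Cauchy--Schwarz,
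\[
\E|Z|\one\{|\zeta|>x/2\}\le2e^{t/144-9t}x\gamma(x)\le2\cdot30^{-t}x\gamma(x).
\]
This proves the first inequality. For the second, Cauchy--Schwarz and \eqref{eq:crude} give
\[
Q_w(u)\le\E\|g\|^2\cdot\E\|A(h)u^{\otimes(\ell+s)}\|^2\le5n\cdot2e^{t/72}\gamma(x)^2\le4^tn\gamma(x)^2.\qedhere
\]
\end{proof}

\subsection{A spectral bound for the cross terms}
Let $z_1,\dots,z_d\sim N(0,\Id_n)$ be independent of each other and of $W$. Put $g_j=(w_j+z_j)/\sqrt2$ and $h_j=(w_j-z_j)/\sqrt2$. Let $M=M(W)$ be the symmetric matrix on $\R^d\otimes\mathcal S_{\ell+s}$ with blocks
\[
M_{ij}=\one\{i\ne j\}\cdot\E_z\big[\ip{g_i,g_j}\,A(h_j)^\top A(h_i)\big].
\]
For $i\ne j$ the vectors $z_i$ and $z_j$ are independent. This gives the polynomial identity
\begin{equation}\label{eq:cross}
\sum_{i\ne j}\alpha_i\alpha_j\ip{\Phi_{w_i}(u),\Phi_{w_j}(u)}=\ip{\alpha\otimes u^{\otimes(\ell+s)},\,M(\alpha\otimes u^{\otimes(\ell+s)})}.
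\end{equation}

\begin{lemma}\label{lem:M}
$\E\|M\|\lesssim\gamma(\tau)^2\big(n+(s/\tau^2)^sR\big)$.
\end{lemma}

\begin{proof}
Let $N=\dim\mathcal S_{\ell+s}=\binom{n+\ell+s-1}{\ell+s}\le\min\{8^n,n^{2\ell}\}$ and $L=\log(edN)$. Jointly over $W$ and $z$, the $2d$ vectors $g_j,h_j$ are independent standard Gaussians. By Fact \ref{fact:chernoff} and Lemma \ref{lem:A},
\[
\E\Big\|\sum_jA(h_j)^\top A(h_j)\Big\|\le2d(s/K)^s+\log N.
\]
Move $\E_z$ outside the norm by convexity, and apply Lemma \ref{lem:block} conditionally on $h_1,\dots,h_d$. Since the square root is concave,
\[
\E\|M\|\lesssim\Delta+\sqrt{n\Delta},\qquad\text{where }\Delta=d(s/K)^s+L.
\]
Suppose that $K=\tau^2$. Then $\gamma(\tau)=1$. Since $\log d\le n$ we have $L\lesssim n$, and so $\E\|M\|\lesssim n+d(s/\tau^2)^s$.

Suppose instead that $K=sn/\ell$. By (a), the number $\Delta_0=d(s/K)^s=d(\ell/n)^s$ is at least $\ell\log n$. Hence $\log N\le2\Delta_0$ and $\log d\le\log\Delta_0+s\log n\le2\Delta_0$, which gives $\Delta\lesssim\Delta_0$. Finally,
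\[
\Delta_0+\sqrt{n\Delta_0}=(s/K)^sR=\gamma(\tau)^2(s/\tau^2)^sR.\qedhere
\]
\end{proof}

\subsection{The sum-of-squares certificate}
The next lemma transfers the pointwise bounds of Lemma \ref{lem:FQ} to pseudo-expectations. It is the only place in this section where the perturbation enters.

\begin{lemma}\label{lem:local}
Fix $j$, $c$ and a vector $w$ with $\|y_j-w\|\le|c|/2$. Let $P(u)$ be a polynomial of degree at most $4\ell$ that is invariant under the orthogonal maps fixing $w$. Suppose that $P(u)\ge0$ for all unit $u$ with $\ip{w,u}/c\in[1/4,5/2]$. Then $\pE\,b_{jc}P\ge0$.
\end{lemma}

\begin{proof}
Let $X=\ip{w,u}/c$. By invariance, $P$ is a polynomial in $X$ and $\|u\|^2$. Modulo $\|u\|^2-1$ it therefore equals a univariate polynomial $p(X)$ of degree at most $4\ell$. Put $a=\min\{5/2,\|w\|/|c|\}$. Every value in $[1/4,a]$ is taken by $X$ on the sphere, so $p\ge0$ on this interval. Define $\mathcal L(q)=\pE\,b_{jc}\,q(X)$. We must show that $\mathcal L(p)\ge0$.

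Let $\deg q\le2\ell$. Then $\mathcal L(q^2)=\pE(b_{jc}q)^2\ge0$. For $\eta>0$ and $\|f\|\le\eta$ we have, modulo $\|u\|^2-1$,
\[
\eta-\ip{f,u}=\frac1{2\eta}\big(\|\eta u-f\|^2+\eta^2-\|f\|^2\big).
\]
So $\pE\,b_{jc}(\eta-\ip{f,u})q^2\ge0$. Apply this with $f=\pm(y_j-w)/c$ and $\eta=1/2$, and add the two inequality constraints. Apply it also with $f=w/c$ and $\eta=\|f\|$ (the case $w=0$ being trivial). We obtain
\[
\mathcal L\big((X-1/2)q^2\big)\ge0,\qquad\mathcal L\big((a-X)q^2\big)\ge0.
\]
If $a\ge1/3$, then Fact \ref{fact:lukacs} on $[1/4,a]$ gives $\mathcal L(p)\ge0$. If $a<1/3$, then adding the two inequalities shows that $\mathcal L(q^2)=0$ for every such $q$. These squares span the polynomials of degree at most $4\ell$, so $\mathcal L(p)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
By Fact \ref{fact:gauss}, all columns satisfy $\|w_j\|\le3\sqrt n$ except with probability $de^{-2n}\le e^{-n}$. By Lemma \ref{lem:M} and Markov's inequality, $\|M\|/\gamma(\tau)^2\lesssim n+(s/\tau^2)^sR$ except with probability $0.004$. Assume that both events hold. They depend only on $W$.

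If $x/c\in[1/4,5/2]$ for some $c\in\mathcal C$, then $x$ has the sign of $c$ and $|x|\ge12\sqrt t$. Moreover $|x|\gamma(x)\ge4^{-t}|c|\gamma(c)$ and $\gamma(x)\le(5/2)^t\gamma(c)$. For $j\in J$, Lemmas \ref{lem:FQ} and \ref{lem:local} therefore give
\begin{equation}\label{eq:local}
\pE\,b_{jc}\sign(c)^tF_{w_j}\ge120^{-t}|c|\gamma(c)\,\pE b_{jc},\qquad
\pE\,b_{jc}Q_{w_j}\le25^tn\,\gamma(c)^2\,\pE b_{jc}.
\end{equation}
Define
\[
V=\pE\sum_{j\in J}\sum_cc^2b_{jc},\qquad
\alpha_j=\one\{j\in J\}\sum_c\sign(c)^t\frac{|c|}{\gamma(c)}\,b_{jc}.
\]
For $j\in J$ the equality constraints reduce $\alpha_j^2$ to $\sum_cc^2\gamma(c)^{-2}b_{jc}$. Together with \eqref{eq:local} and $|c|\ge\tau$, this yields
\[
\pE\sum_j\alpha_jF_{w_j}\ge120^{-t}V,\qquad
\pE\sum_j\alpha_j^2Q_{w_j}\le25^tnV,\qquad
\pE\|\alpha\|^2\le V/\gamma(\tau)^2.
\]
The coordinates of $u^{\otimes(\ell+1)}$, of $\sum_j\alpha_j\Phi_{w_j}$ and of $\alpha\otimes u^{\otimes(\ell+s)}$ have degree at most $1$ in $b$ and at most $2\ell$ in $u$. On such polynomials $(p,q)\mapsto\pE pq$ is positive semidefinite. Cauchy--Schwarz for this form, followed by \eqref{eq:cross}, gives
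\[
120^{-2t}V^2\le\pE\Big\|\sum_j\alpha_j\Phi_{w_j}\Big\|^2
\le\pE\sum_j\alpha_j^2Q_{w_j}+\|M\|\cdot\pE\|\alpha\|^2
\le\Big(25^tn+\frac{\|M\|}{\gamma(\tau)^2}\Big)V.
\]
Hence $V\le120^{2t}\big(25^tn+\|M\|/\gamma(\tau)^2\big)$. Finally, Lemma \ref{lem:local} with $w=y_j$ and $P=7c^2-\xi_j^2$ shows that the quantity in the theorem is at most $7V$.
\end{proof}

\section{SoS Algorithms}\label{sec:alg}

The following algorithm does not need to know $\beta$ or $t$.

\begin{mdframed}
\begin{algorithm}[Sparse PCA by maximizing the tail energy]\label{alg}\mbox{}
\begin{description}
\item[Given:] The matrix $Y$, the sparsity $k$ and the level $\ell$.
\item[Estimate:] The vector $v_0$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item For each integer power of two $\tau$ between $\|Y\|_{1\to2}/(2000\sqrt k)$ and $\|Y\|_{1\to2}$:
\begin{itemize}
\item find a level-$\ell$ pseudo-expectation that attains $\val_\tau(Y)$;
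\item let $\hat u$ be a top unit eigenvector of $\pE\,uu^\top$;
\item let $v_\tau$ be a $k$-sparse unit vector maximizing $\hat u^\top Yv$, obtained by keeping the $k$ entries of $Y^\top\hat u$ of largest magnitude and normalizing.
\end{itemize}
\item Output the vector $\hat v=v_\tau$ for which $\|Yv_\tau\|$ is largest.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

There are $O(\log 2k)$ values of $\tau$, and $|\mathcal C|=O(\log2k)$ for each of them. So the running time is $d^{O(1)}n^{O(\ell)}$. We will use the following consequence of $t(R/k)^{1/t}\le\Lambda_t(\ell)$:
\begin{equation}\label{eq:tau}
\tau^2\ge B\Lambda_t(\ell)\quad\Longrightarrow\quad (t/\tau^2)^{t-1}R\le B^{-t}k\tau^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main} under condition \textup{(a)}]
Put $\eps=10^{-4}$, $\theta=\sqrt\beta\|u_0\|$ and $\bar u=u_0/\|u_0\|$, so that $Y=\theta\bar uv_0^\top+W+E$. Let $S$ be the support of $v_0$.

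\emph{Size of the noise.} The product $k\Gamma_t(\ell)$ increases with $k$. Using first $k^2\ge d\ell$ and then (a),
\begin{equation}\label{eq:beta}
\beta\ge C\frac kn\Gamma_t(\ell)\ge C\sqrt{d/n}\ge C(n/\ell)^{(t-2)/2}\ge C^{t/2}.
\end{equation}
Also $\beta n\ge Ck\,t(d/k)^{1/t}\ge Ck\log(ed/k)$. By Fact \ref{fact:gauss} and a union bound, with probability $0.999$ every set $I$ of at most $k$ columns has $\|W_I\|\lesssim\sqrt n+\sqrt{k\log(ed/k)}$. Moreover $\|E\|_{1\to2}\le c_0\sqrt{\beta n/k}$. For $C$ large and $c_0$ small it follows that
\begin{equation}\label{eq:noise}
\|(W+E)_I\|\le\eps\theta\qquad\text{whenever }|I|\le k.
\end{equation}

\emph{The right threshold.} Let $\tau$ be the power of two with $\eps\beta n/16<k\tau^2\le\eps\beta n/4$. It is deterministic and satisfies $\eps\theta^2/64<k\tau^2\le\eps\theta^2$. By \eqref{eq:noise} we have $\theta/(2\sqrt k)\le\|Y\|_{1\to2}\le2\theta$, so the algorithm tries this $\tau$. Let $\pE$ be the pseudo-expectation it finds. By \eqref{eq:relax} and \eqref{eq:noise},
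\begin{equation}\label{eq:complete}
\pE\sum_{j,c}b_{jc}\xi_j^2\ge\|Y_S^\top\bar u\|^2-k\tau^2\ge(1-3\eps)\theta^2.
\end{equation}

\emph{Columns outside the support.} We have $\tau^2\ge(\eps C/16)\Lambda_t(\ell)\ge48^2t$ and $\|E\|_{1\to2}\le\tau/2$. So Theorem \ref{thm:cert} applies to $J=[d]\setminus S$. With probability $0.995$, by \eqref{eq:tau} and \eqref{eq:beta},
\[
\pE\sum_{j\notin S}\sum_cb_{jc}\xi_j^2\le C_1^t\Big(4C^{-t/2}+\Big(\frac{16}{\eps C}\Big)^t\Big)\theta^2\le\eps\theta^2,
\]
where the last step holds for a large enough absolute constant $C$.

\emph{Columns in the support.} Let $U=\pE\,uu^\top$, which is positive semidefinite with trace $1$. The sum $b_j=\sum_cb_{jc}$ is idempotent modulo the constraints. Hence $\pE(1-b_j)\xi_j^2=\pE((1-b_j)\xi_j)^2\ge0$. By \eqref{eq:noise},
\[
\pE\sum_{j\in S}\sum_cb_{jc}\xi_j^2\le\|U^{1/2}Y_S\|_F^2\le\theta^2\big(\sqrt{\bar u^\top U\bar u}+\eps\big)^2.
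\]
Comparing the last two displays with \eqref{eq:complete} gives $\bar u^\top U\bar u\ge1-10\eps$.

\emph{Rounding.} All eigenvalues of $U$ other than the largest are at most $10\eps$. So $\ip{\hat u,\bar u}^2\ge1-20\eps$. Using \eqref{eq:noise} at both ends,
\[
\theta|\ip{\hat v,v_0}|+\eps\theta\ge\|Y\hat v\|\ge\|Yv_\tau\|\ge\hat u^\top Yv_\tau\ge|\hat u^\top Yv_0|\ge(1-21\eps)\theta.
\]
Thus $1-\ip{\hat v,v_0}^2\le44\eps\le0.01$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} when \textup{(a)} fails]
Let $r<t$ be the largest positive integer such that $r=1$ or (a) holds with $r$ in place of $t$. Then (a) fails for $r+1$, that is, $d<(n/\ell)^r\ell\log n$. With $\kappa=k^2/(d\ell)\ge1$ this gives
\[
\Big(\frac dk\Big)^{1/r}=\Big(\frac d{\ell\kappa}\Big)^{1/(2r)}\le\sqrt{\frac n\ell}\Big(\frac{\log n}\kappa\Big)^{1/(2r)}.
\]
The right side is always at most $\sqrt{\log n}\,\Gamma_t(\ell)$. Under (b) we have $(\log n)/\kappa\le\kappa^{-(t-1)/t}\le\kappa^{-r/t}$, and then it is at most $\Gamma_t(\ell)$. Recall that $\Gamma_r(\ell)\le\Gamma_t(\ell)$. So $\Lambda_r(\ell)\le2\Lambda_t(\ell)$ under (b), and $\Lambda_r(\ell)\le2\sqrt{\log n}\,\Lambda_t(\ell)$ in general.

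In either case $\beta\ge\frac C2\cdot\frac kn\Lambda_r(\ell)$. If $r\ge2$, the previous proof applies with $r$ in place of $t$, after doubling $C$. If $r=1$, then $\beta\gtrsim d/n+\sqrt{d/n}$. Under this condition the basic SDP solves Problem \ref{prob} in polynomial time with probability $0.99$ \cite[Theorem 1.4]{dKNS20}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cert}]
If $\|W\|_{1\to2}>3\sqrt n$, output $\infty$. Otherwise compute $\val_\tau(W)$, which we bound by Theorem \ref{thm:cert} with $Y=W$ and $J=[d]$. Let $B$ be a large absolute constant.

For the first item take $\tau^2=B\Lambda_t(\ell)$. For every matrix $W$ and every $k$-sparse unit $v$, inequality \eqref{eq:relax} gives
\[
\|Wv\|^2\le\max_{\|u\|=1}\max_{|I|=k}\|W_I^\top u\|^2\le k\tau^2+\val_\tau(W).
\]
For Gaussian $W$, the right side is at most $C_1^tn+2k\tau^2$ with probability $0.995$, by \eqref{eq:tau}.

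For the second item take $t=2$ and $\tau^2=BR/d=B(1+n/\sqrt{d\ell})$. Check that $\val_\tau(W)\le d/4$ and that the eigenvalues of $WW^\top$ lie in $[d/2,2d]$. Since $d\ge n\log n$ and $n\ge C$, both checks pass with probability $0.99$. If they pass, every $x=W^\top u$ with $\|u\|=1$ satisfies $\tau\|x\|_1\ge\|x\|^2-\tail_\tau(x)\ge d/4$, so we may output $6\tau$. If they do not, we output $\infty$.
\end{proof}

\section{Unconditional Lower Bounds for Distinguishing}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}. Put $\lambda^2=\beta n/k$, $\delta=k/(2d)$ and $\Gamma_i=\Gamma_i(D)$.

\subsection{The planted distribution}
We first choose an integer $t\ge1$ and a bounded even function $f$ such that, for $\zeta\sim N(0,1)$,
\begin{equation}\label{eq:f}
\begin{gathered}
\E f(\zeta)=0,\qquad \E f(\zeta)\He_{2i}(\zeta)=\lambda^{2i}\quad(1\le i<t),\\
\delta\|f\|_\infty\le1/8,\qquad\|f\|_\infty\le(40\lambda^2/t)^t,
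\end{gathered}
\end{equation}
and such that
\begin{equation}\label{eq:t}
t>D\qquad\text{or}\qquad\lambda^2\le\sqrt{2\eps}\;t\,\Gamma_t.
\end{equation}

If $\beta\le1$, take $t=1$ and $f=0$. We know that $\beta\le\eps(d/n+\sqrt{d/n})$. For $d\le n$ this gives $\beta\le2\eps\sqrt{d/n}$, and for $d>n$ it gives $\beta\le\sqrt\beta\le\sqrt{2\eps d/n}$. Either bound implies \eqref{eq:t}.

If $\beta>1$, let $t$ be the least positive integer with $\lambda^2>2\eps t(d/k)^{1/t}$. The integer $\lceil\log(ed/k)\rceil\le\lambda^2/2$ has this property, so $t\le\lambda^2/2$. If $t\le D$, then $\lambda^2\le\eps\Lambda_t(D)\le\lambda^2/2+\eps t\Gamma_t$, which gives \eqref{eq:t}. For $t=1$ take $f=0$. For $t\ge2$ take $f$ from Lemma \ref{lem:match} with $m=t-1$, so that $\|f\|_\infty\le(20\lambda^2/m)^m\le(40\lambda^2/t)^t$. The minimality of $t$ gives $\lambda^2\le2\eps m(d/k)^{1/m}$. Hence $\delta\|f\|_\infty\le(40\eps)^m/2\le1/8$.

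The function $1-\frac\delta{1-\delta}f$ is an even probability density with respect to $N(0,1)$, and its values lie in $[3/4,5/4]$. By Lemma \ref{lem:couple} it is the density of $\pi(\zeta)$ for a map $\pi$ with $|\pi(x)-x|\le1$. When $f=0$ we take $\pi$ to be the identity.

Draw independently $W\sim\nu$, a uniform $\bar u\in\{\pm1/\sqrt n\}^n$, and $\sigma\in\{0,\pm1\}^d$ with i.i.d.\ symmetric entries that are nonzero with probability $\delta$. Let $x_j=\ip{w_j,\bar u}$. Let $E$ have columns $\one\{\sigma_j=0\}(\pi(x_j)-x_j)\,\bar u$, and set
\[
Y=\lambda\bar u\sigma^\top+W+E.
\]
Then $\|E\|_\infty\le1/\sqrt n$. The signal equals $\sqrt\beta u_0v_0^\top$ with $u_0=\sqrt{n/k}\,\|\sigma\|\bar u$ and $v_0=\sigma/\|\sigma\|$ (and $v_0=0$ if $\sigma=0$). By the Chernoff bound, $k/4\le\|\sigma\|^2\le k$ with probability at least $1-2e^{-k/16}$. This proves the first three items of Theorem \ref{thm:lower}.

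\subsection{Bounding the divergence}
Given $\bar u$, the columns of $Y$ are independent. Each has density $\phi(\ip{y,\bar u})$ with respect to $N(0,\Id_n)$, where
\[
\phi(x)=1+\delta\big(e^{-\lambda^2/2}\cosh(\lambda x)-1-f(x)\big).
\]
Let $\hat\phi_r$ and $\hat f_r$ be the coefficients of $\phi$ and $f$ in the orthonormal basis $\He_r/\sqrt{r!}$. Odd coefficients vanish. For $i\ge1$ we have $\hat\phi_{2i}=\delta(\lambda^{2i}/\sqrt{(2i)!}-\hat f_{2i})$, which is zero for $i<t$ by \eqref{eq:f}. For $0\le y\le1$ define
\[
\Psi(y)=\sum_{i\ge0}\hat\phi_{2i}^2\,y^i,\qquad\Psi(y)^d=\sum_{i\ge0}a_iy^i.
\]
The likelihood ratio of $\mu$ is $\E_{\bar u}\prod_j\phi(\ip{y_j,\bar u})$. The divergence $\chi^2_{\le D}$ is the squared norm of its projection onto Hermite degrees $1,\dots,D$. The product $\prod_j\He_{r_j}(\ip{y_j,\bar u})$ has pure Hermite degree $\sum_jr_j$. So if $\bar u'$ is an independent copy of $\bar u$, then \eqref{eq:orth} gives
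\begin{equation}\label{eq:chi}
\chi^2_{\le D}(\mu\|\nu)=\sum_{1\le i\le D/2}a_i\,\E\ip{\bar u,\bar u'}^{2i}\le\sum_{1\le i\le D}a_i\,(i/n)^i.
\end{equation}
The inequality uses \eqref{eq:mom} and the fact that even moments of a Rademacher sum are at most the Gaussian ones. If $t>D$, then all these $a_i$ vanish and we are done.

Otherwise, \eqref{eq:t} and the monotonicity of $\Gamma_i$ give $\lambda^2\le\sqrt{2\eps}\,i\,\Gamma_i$ for every $i\ge t$. Let $y_0=8D/n\le1$, so that $\Gamma_i^{2i}y_0^i=8^i\,dD/k^2$. Using $(2i)!\ge(2i/e)^{2i}$ and \eqref{eq:f},
\[
\frac{\lambda^{4i}y_0^i}{(2i)!}\le(30\eps)^i\,\frac{dD}{k^2}\quad(i\ge t),\qquad
\sum_{i\ge t}\hat f_{2i}^2\,y_0^i\le\|f\|_\infty^2\,y_0^t\le(25600\eps)^t\,\frac{dD}{k^2}.
\]
Since $2d\delta^2\cdot dD/k^2=D/2$, we get $d(\Psi(y_0)-1)\le\eta D$ with $\eta=13000\eps\le1$. The function $\Psi$ is convex with $\Psi(0)=1$. Therefore $d(\Psi(8i/n)-1)\le\eta i$ for $1\le i\le D$. All $a_i$ are nonnegative and $a_0=1$, so
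\[
a_i\,(8i/n)^i\le\Psi(8i/n)^d-1\le e^{\eta i}-1\le\eta e^i.
\]
By \eqref{eq:chi}, $\chi^2_{\le D}(\mu\|\nu)\le\eta\sum_{i\ge1}(e/8)^i\le\eta$. This completes the proof of Theorem \ref{thm:lower}.\qed

\appendix

\section{Existence of the Adversarial Distribution}

Matching moments by duality is a standard method, see \cite[Chapter 8]{DK23}. In this appendix $\zeta\sim N(0,1)$, and norms of functions are taken with respect to its law.

\begin{lemma}\label{lem:match}
Let $m\ge1$ and $\lambda^2\ge2m$. There is an even function $f$ with $\|f\|_\infty\le(20\lambda^2/m)^m$, $\E f(\zeta)=0$ and $\E f(\zeta)\He_{2i}(\zeta)=\lambda^{2i}$ for $1\le i\le m$.
\end{lemma}

\begin{proof}
Define a linear functional $\mathcal L$ on polynomials of degree at most $2m$ by $\mathcal L(\He_{2i})=\lambda^{2i}$ for $1\le i\le m$, and $\mathcal L(\He_r)=0$ for the other $r$. The sequence $\lambda^{2r}/r!$ is nondecreasing for $r\le2m$. So Cauchy--Schwarz gives
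\[
|\mathcal L(p)|\le\sqrt m\,\frac{\lambda^{2m}}{\sqrt{(2m)!}}\,\|p\|_2\le\sqrt m\Big(\frac{e\lambda^2}{2m}\Big)^m\|p\|_2.
\]
Gaussian hypercontractivity \cite[Chapter 11]{OD14} gives $\|p\|_4\le3^m\|p\|_2$. H\"older's inequality gives $\|p\|_2^3\le\|p\|_1\|p\|_4^2$. Together they imply $\|p\|_2\le9^m\|p\|_1$. Since $\sqrt m\le(3/2)^m$, we obtain $|\mathcal L(p)|\le(20\lambda^2/m)^m\|p\|_1$.

By the Hahn--Banach theorem, $\mathcal L(p)=\E f(\zeta)p(\zeta)$ for some $f$ with $\|f\|_\infty\le(20\lambda^2/m)^m$. The even part of $f$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $\rho$ be an even probability density with respect to $N(0,1)$, with values in $[3/4,5/4]$. Then the increasing map $\pi$ for which $\pi(\zeta)$ has density $\rho$ satisfies $|\pi(x)-x|\le1$.
\end{lemma}

\begin{proof}
The map $\pi$ is odd, so we may assume $x\ge0$ and $\pi(x)\ge0$. Let $q(y)=\Pr(\zeta>y)$. Then $q(x)=\Pr(\pi(\zeta)>\pi(x))$, so $q(x)/q(\pi(x))\in[3/4,5/4]$. For $y\ge0$ we have $q(y+1)\le e^{-1/2}q(y)$. If $|\pi(x)-x|>1$, the ratio would therefore be at most $e^{-1/2}<3/4$ or at least $e^{1/2}>5/4$.
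\end{proof}

\section{Matrix Concentration Bounds}

\begin{lemma}\label{lem:block}
Let $A_1,\dots,A_d\in\R^{N'\times N}$ be fixed matrices with $\|A_j\|\le1$. Put $\Delta=\|\sum_jA_j^\top A_j\|$ and $L=\log(edN)$. Let $g_1,\dots,g_d\sim N(0,\Id_n)$ be independent, and let $B$ be the symmetric matrix with blocks $B_{ij}=\one\{i\ne j\}\ip{g_i,g_j}A_j^\top A_i$. Then
\[
\E\|B\|\lesssim\Delta+L+\sqrt{n(\Delta+L)}.
\]
\end{lemma}

\begin{proof}
Let $p$ be an even integer in $[L,L+2]$. A \emph{labeling} assigns an index $i_r\in[d]$ to each $r\in\mathbb Z/p\mathbb Z$. Call it \emph{proper} if $i_{r-1}\ne i_r$ for all $r$. Then
\begin{equation}\label{eq:word}
\Tr B^p=\sum_{\text{proper }i}\ \prod_{r=1}^p\ip{g_{i_{r-1}},g_{i_r}}\cdot\Tr\big(A_{i_1}^\top A_{i_0}\,A_{i_2}^\top A_{i_1}\cdots A_{i_p}^\top A_{i_{p-1}}\big).
\end{equation}
Expand the inner products in coordinates and apply Wick's formula. Each pairing of the $2p$ Gaussian factors contributes a power of $n$, times the indicator that certain labels are equal. Hence
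\[
\E\prod_{r=1}^p\ip{g_{i_{r-1}},g_{i_r}}=\sum_\Pi c_\Pi\,\one\{i\text{ is constant on each part of }\Pi\}.
\]
Here $\Pi$ ranges over the partitions of $\mathbb Z/p\mathbb Z$, and the numbers $c_\Pi\ge0$ depend only on $\Pi$ and $n$. In a sum over proper labelings, only partitions with no two consecutive positions in the same part contribute. Call these \emph{admissible}.

\emph{Bounding the operator products.} Fix an admissible $\Pi$ and the label $i_0$. Call the part containing $0$ the root. Let $X$ be the sum of the matrix products in \eqref{eq:word} over all proper labelings that are constant on the parts of $\Pi$ and have this root label. We claim that
\begin{equation}\label{eq:X}
\|X\|\le\Delta^{|\Pi|-1}.
\end{equation}
Number the $2p$ factors of the product from left to right. A position $r\in\{1,\dots,p-1\}$ occurs as $A_{i_r}^\top$ in factor $2r-1$ and as $A_{i_r}$ in factor $2r+2$. So for every part other than the root, its leftmost factor is transposed and its rightmost factor is not.

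Apply $X$ to a vector, one factor at a time, from right to left. At any moment, call a non-root part \emph{open} if some but not all of its factors have been applied. We maintain a family of vectors $(\psi_a)$, indexed by the assignments $a$ of labels to the open parts, with norm $(\sum_a\|\psi_a\|^2)^{1/2}$. There are four kinds of steps.
\begin{itemize}
\item The rightmost factor of a non-root part opens it, by $\psi_{a,i}=A_i\psi_a$. This map has norm $\sqrt\Delta$.
\item The leftmost factor of a non-root part closes it and sums over its label, by $\psi_a=\sum_iA_i^\top\psi_{a,i}$. This is the adjoint of the previous map, so it also has norm $\sqrt\Delta$.
\item Any other factor multiplies each $\psi_a$ by some $A_i$ or $A_i^\top$, where $i$ is determined by $a$ or by the root label. This has norm at most $1$.
\item Between factors $2r$ and $2r-1$ we impose $i_{r-1}\ne i_r$ by setting some of the $\psi_a$ to zero. This has norm at most $1$. Both labels are available at that moment. Indeed, the part of $r$ is the root or owns factors $2r-1$ and $2r+2$, and the part of $r-1$ is the root or owns factors $2r-3$ and $2r$.
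\end{itemize}
The composition of these steps is $X$. Each of the $|\Pi|-1$ non-root parts is opened once and closed once, which proves \eqref{eq:X}. There are $d$ choices of $i_0$ and $|\Tr X|\le N\|X\|$. Therefore
\[
\E\Tr B^p\le dN\sum_{\Pi\text{ admissible}}c_\Pi\,\Delta^{|\Pi|-1}.
\]

\emph{Comparison with a Wishart matrix.} Let $m=\lceil\Delta\rceil+p$ and $G\sim N(0,1)^{n\times m}$. Let $B'$ be $G^\top G$ with its diagonal set to zero. The same expansion, with the same coefficients $c_\Pi$, applies to $\E\Tr B'^p$. Any assignment of distinct labels to the parts of an admissible $\Pi$ is proper, and there are at least $m\Delta^{|\Pi|-1}$ such assignments. Hence
\[
m\sum_{\Pi\text{ admissible}}c_\Pi\,\Delta^{|\Pi|-1}\le\E\Tr B'^p\le m\,\E\|B'\|^p.
\]
It follows that $\E\|B\|\le(dN)^{1/p}(\E\|B'\|^p)^{1/p}\le e\,(\E\|B'\|^p)^{1/p}$. Finally, $\|B'\|\le2\|G^\top G-n\Id\|$ and $p\le m$. Integrating the tail bound of Fact \ref{fact:gauss} gives $(\E\|B'\|^p)^{1/p}\lesssim m+\sqrt{nm}$. Since $m\lesssim\Delta+L$, the lemma follows.
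\end{proof}

\end{document}
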